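\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newenvironment{proof}{\noindent\textbf{Proof.\ }}{\hfill$\Box$\medskip}

\title{Number and flatness of the peaks that attain the $\Hi$ norm of a time-delay system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often, and how flatly, the singular value plot of a stable retarded time-delay system can touch its $\Hi$ norm, assuming that the norm exceeds the gain of the feedthrough term. These peaks are the imaginary axis eigenvalues of a Hamiltonian operator at the critical level. We count those at positive frequencies, weighted by their order of flatness. For a system with $n$ states and no delay the count is at most $n/2$. With delays it is unbounded already for $n=3$, because of peaks whose height does not change when all delays are scaled by a common factor close to one. We bound the count of all other peaks, which we call sensitive. If the delays are among $0,\tau,\ldots,d\tau$, it is at most $4dn^2$, whatever the size of $\tau$ and of the system matrices. This is sharp up to a constant factor: for $n\geq6$, every pattern of frequencies and orders with count at most $d\lfloor(n-2)/4\rfloor^2$ is realized by a single-input single-output system, for all $\tau$ outside a discrete set. For arbitrary real delays the count is at most $c_1(n\log\Omega)^{c_2}$, where $\Omega\geq3$ bounds the product of the largest delay and the peak frequencies, and the constants depend only on the number of delays. The classical bound grows linearly with $\Omega$.
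\end{abstract}

\section{Introduction}

Many specifications in robust control are bounds on an $\Hi$ norm, and the algorithms that evaluate or minimize this norm work with the frequencies at which it is attained. Level set methods converge to these frequencies \cite{BB}, and they determine the subdifferential used in nonsmooth synthesis \cite{AN}.

We ask how many such frequencies there can be for the transfer function
\begin{equation}\label{G}
G(j\omega)=C\Big(j\omega I-A_0-\sum_{i=1}^mA_ie^{-j\omega\tau_i}\Big)^{-1}B+De^{-j\omega\tau_0},
\end{equation}
with real matrices, $n$ states and delays $\tau_i\geq0$. Throughout, the system is stable and its norm $\xi$ exceeds $\sigma_1(D)$. A \emph{peak} is a frequency $\hat\omega>0$ with $\sigma_1(G(j\hat\omega))=\xi$.

Michiels and Gumussoy \cite{MG} showed that the peaks correspond to the imaginary axis eigenvalues of an infinite-dimensional operator $\mathcal L_\xi$. These are the imaginary zeros of $\det H(\lambda,\xi)$, for a matrix function $H$ of size $2n$. At a peak the zero has even multiplicity $2\mu$, and we call $\mu$ the \emph{order} of the peak. For a scalar transfer function this means that $\xi-|G(j\omega)|$ behaves as a positive multiple of $(\omega-\hat\omega)^{2\mu}$. The correction step of the algorithm in \cite{MG} is run once for every candidate peak, and it is derived for $\mu=1$.

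Without delays, $\mathcal L_\xi$ reduces to a real Hamiltonian matrix of size $2n$ \cite{BBK}. A peak of order $\mu$ uses $4\mu$ of its eigenvalues, which gives the following bound.

\begin{proposition}
For a system without delays, the orders of the peaks add up to at most $n/2$.
\end{proposition}

With delays this argument is lost. It is shown in \cite{MG} that the number of peaks is finite. The P\'olya--Szeg\H{o} theorem on zeros of exponential polynomials \cite[Part~III, Problem~206.2]{PS} gives a bound that grows linearly with the product of the largest delay and the frequency range. We know of no better bound in the literature.

Linear growth does occur, as an example with three states will show. However, it can only come from \emph{rigid} peaks, whose height stays the same when all delays are multiplied by a common factor close to one. For the remaining, \emph{sensitive} peaks we obtain three results.

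\begin{itemize}
\item If the delays are among $0,\tau,\ldots,d\tau$, the orders of the sensitive peaks add up to at most $4dn^2$ (Theorem~\ref{thupper}).
\item For $n=4N+2$, any frequencies and any orders with sum at most $dN^2$ form the exact peak pattern of a single-input single-output system with such delays, for all $\tau$ outside a discrete set. All its peaks are sensitive (Theorem~\ref{thlower}). Thus a single delay changes the linear law into a quadratic one.
\item For a fixed number of arbitrary real delays, the sum of the orders of the sensitive peaks is bounded by a polynomial in $n$ and in the \emph{logarithm} of the delay-frequency product (Theorem~\ref{thgeneral}).
\end{itemize}

Related questions have been studied for characteristic roots. With commensurate delays, roots can reach the imaginary axis at only finitely many frequencies \cite{CGN}, and the multiplicities of such roots are examined in \cite{BN}. That finiteness has no counterpart here. Because of the Hamiltonian symmetry, the imaginary eigenvalues of $\mathcal L_\xi$ fill curves as the delay varies, and we must count tangencies with these curves.

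Several of our tools are borrowed. Resultants of a polynomial with its derivative along a flow are standard for bounding multiplicities; see \cite[Lemmas~8 and~15]{BJS}. Our construction uses an argument from Hermite--Pad\'e approximation, in the spirit of \cite{Mahler}. For arbitrary delays we follow the strategy of Pila and Zannier \cite{PZ}, combining the counting theorem of Binyamini, Novikov and Zak \cite{BNZ} with Ax's theorem \cite{Ax}.

Section~\ref{secbasis} derives an algebraic condition satisfied by sensitive peaks. Section~\ref{seccomm} treats commensurate delays and Section~\ref{secgen} arbitrary delays. Section~\ref{secex} contains the example, and Section~\ref{seccon} some concluding remarks.

\subsection*{Notations and assumptions}

We write $j$ for the imaginary unit, $\sigma_1$ for the largest singular value and $\trdeg$ for the transcendence degree over $\C$. Further, $\vec\tau=(\tau_0,\ldots,\tau_m)$ and $\tau_{\max}=\max_i\tau_i$. Exponentials of vectors are taken componentwise. The transfer function with delays $\rho\vec\tau$ is denoted by $G_\rho$.

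\begin{assumption}\label{as}
The function $\det(\lambda I-A_0-\sum_iA_ie^{-\lambda\tau_i})$ has no zeros with $\Re\lambda\geq0$, and $\xi:=\|G\|_{\Hi}>\sigma_1(D)$.
\end{assumption}

\section{Theoretical basis}\label{secbasis}

\subsection{The Hamiltonian eigenvalue problem with free phases}

For $z=(z_0,\ldots,z_m)$ let $A(z)=A_0+\sum_{i\geq1}A_iz_i$, and let $z^{-1}$ be the componentwise inverse. With $D_\xi=D^TD-\xi^2I$, define
\[
L(z)=\begin{bmatrix}
A(z)-z_0^{-1}BD_\xi^{-1}D^TC&-BD_\xi^{-1}B^T\\
-C^TC+C^TDD_\xi^{-1}D^TC&-A(z^{-1})^T+z_0C^TDD_\xi^{-1}B^T
\end{bmatrix}
\]
and $h(\lambda,z)=\det(\lambda I-L(z))$. The matrix function of \cite{MG} is $H(\lambda,\xi)=\lambda I-L(e^{-\lambda\vec\tau})$.

We now let the phases vary independently of the frequency. For $\theta\in\R^{m+1}$ and $z=e^{-j\theta}$, put
\[
\hat G(\omega,\theta)=C(j\omega I-A(z))^{-1}B+Dz_0,\qquad g(\omega,\theta)=(-1)^nh(j\omega,z).
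\]
Then $G_\rho(j\omega)=\hat G(\omega,\rho\omega\vec\tau)$.

\begin{lemma}\label{lemid}
The function $g$ is a real polynomial of degree at most $2n$ in $\omega,\cos\theta_i,\sin\theta_i$, and it is monic of degree $2n$ in $\omega$. Wherever $j\omega I-A(z)$ is invertible,
\begin{equation}\label{id}
g(\omega,\theta)=|\det(j\omega I-A(z))|^2\,
\frac{\det(\xi^2I-\hat G^*\hat G)}{\det(\xi^2I-D^TD)}.
\end{equation}
\end{lemma}

\begin{proof}
As in \cite[Lemma~2.1]{MG}, we compute the determinant of
\[
\left[\begin{array}{cc|c}
j\omega I-A(z)&0&-B\\
C^TC&j\omega I+A(z)^*&z_0C^TD\\ \hline
\bar z_0D^TC&B^T&D_\xi
\end{array}\right]
\]
in two ways. The Schur complement of $D_\xi$ is $j\omega I-L(z)$, and that of the leading block is $\hat G^*\hat G-\xi^2I$. This gives (\ref{id}). Hence $g$ is real on a dense set, and so everywhere. The statements on degrees follow from the form of $L$.
\end{proof}

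By (\ref{id}) the function $g(\omega,\omega\vec\tau)$ is nonnegative, and its positive zeros are the peaks. Their multiplicities are therefore even, as stated in the introduction.

\subsection{Peaks in a two parameter space}

\begin{definition}
A peak $\hat\omega$ is \emph{rigid} if for every sufficiently small $\epsilon>0$ we have
\[
\max_{|\omega-\hat\omega|\leq\epsilon}\sigma_1(G_\rho(j\omega))=\xi
\quad\text{for all $\rho$ in a neighborhood of }1.
\]
Otherwise it is \emph{sensitive}.
\end{definition}

For instance, a peak is sensitive if $\rho\mapsto\sigma_1(G_\rho(j\hat\omega))$ has a nonzero derivative at $\rho=1$. We shall detect rigidity from the zero set of $g$.

\begin{definition}\label{defreg}
Let $\gamma$ be a continuous real function on $\R\times\R^r$, and let $v\in\R^r$. A zero $(\omega,\theta)$ of $\gamma$ is \emph{$v$-regular} if there exist $\epsilon,\delta\in(0,1]$ such that, for every $|\phi|\leq\delta$, the function
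\[
t\mapsto\gamma\big(\omega+t,\ \theta+(t+\phi)v\big)
\]
has exactly one zero in $[-\epsilon,\epsilon]$. Otherwise it is \emph{$v$-irregular}.
\end{definition}

\begin{proposition}\label{propirr}
If $\hat\omega$ is a sensitive peak, then $(\hat\omega,\hat\omega\vec\tau)$ is a $\vec\tau$-irregular zero of $g$.
\end{proposition}

\begin{proof}
Suppose that the zero is regular, and let $t(\phi)$ be the unique zero in Definition~\ref{defreg}. Its graph is closed in a compact rectangle, so $t(\cdot)$ is continuous, with $t(0)=0$. We may thus take $\epsilon$ as small as we like, provided that we reduce $\delta$. We may also assume that $|t(\phi)|<\epsilon$ and that
\[
s(t,\phi)=\sigma_1\big(\hat G(\hat\omega+t,(\hat\omega+t+\phi)\vec\tau)\big)
\]
is defined on the whole rectangle.

By (\ref{id}), $\xi$ is a singular value exactly on the graph. The graph splits the rectangle into two connected parts. On each of them $s\neq\xi$, and each meets the line $\phi=0$, where $s\leq\xi$. Hence $s<\xi$ on both parts. By continuity $s\leq\xi$ on the graph, and therefore $s=\xi$ there.

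The plot of $G_\rho$ corresponds to the segment $\phi=(\rho-1)(\hat\omega+t)$, $|t|\leq\epsilon$. For $\rho$ close to one this segment lies in the rectangle and joins the two parts, so it meets the graph. The maximum of $s$ on it equals $\xi$, and the peak is rigid.
\end{proof}

\subsection{An algebraic condition}

The next lemma will be applied to restrictions of $h$. Its ring is $\C[\zeta_1^{\pm1},\ldots,\zeta_r^{\pm1}][\lambda]$, in which factorization is unique. Factors of a polynomial that is monic in $\lambda$ can be taken monic in $\lambda$.

\begin{lemma}\label{lemalg}
Let $P(\lambda,\zeta)$ be monic of degree $2n$ in $\lambda$, and assume that $\gamma(\omega,\vartheta)=P(j\omega,e^{-j\vartheta})$ is real on $\R\times\R^r$. Let $f$ be the product of the distinct monic irreducible factors of $P$. For $v\in\R^r$ put
\[
\partial=\frac{\partial}{\partial\lambda}-\sum_{i=1}^rv_i\zeta_i\frac{\partial}{\partial\zeta_i},
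\qquad
R(\zeta)=\prod_{l=1}^{2n}(\partial f)(\lambda_l(\zeta),\zeta),
\]
where the $\lambda_l(\zeta)$ are the roots of $P(\cdot,\zeta)$. Then the following statements hold.
\begin{enumerate}
\item The resultant $R$ is a nonzero Laurent polynomial.
\item If $(\omega,\vartheta)$ is a $v$-irregular zero of $\gamma$, then $f=\partial f=0$ at $(j\omega,e^{-j\vartheta})$. In particular, $R(e^{-j\vartheta})=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $R\equiv0$, some irreducible factor $f_1$ of $P$ divides $\partial f$. Since $f$ is square-free, $f_1$ divides $\partial f_1$. As $f_1$ is monic, $\partial f_1$ has smaller degree in $\lambda$, so $\partial f_1=0$. Then $f_1(j\omega,e^{-j\omega v})$ is constant in $\omega$. This is impossible, because it grows like $|\omega|^{\deg f_1}$.

For $\zeta$ on the unit torus, the roots of $P(\cdot,\zeta)$ are symmetric about the imaginary axis. For a dense set of such $\zeta$, the polynomial $f(\cdot,\zeta)$ has each of these roots exactly once. Hence $j^{-\deg f}f(j\omega,e^{-j\vartheta})$ is real, first on a dense set and then everywhere. It has the same zeros as $\gamma$, and its derivative in the direction $(1,v)$ is a nonzero constant multiple of $\partial f$. A zero with $\partial f\neq0$ is therefore $v$-regular, by the implicit function theorem.
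\end{proof}

\section{Commensurate delays}\label{seccomm}

In this section $\tau_i=d_i\tau$, with $\tau>0$ and integers $0\leq d_i\leq d$. For a Laurent polynomial $F(\lambda,\zeta)$ in one variable $\zeta$ we write $\tilde F(\lambda)=F(\lambda,e^{-\lambda\tau})$.

\subsection{Upper bound}

Let $P(\lambda,\zeta)=h(\lambda,\zeta^{d_0},\ldots,\zeta^{d_m})$, so that $\tilde P(\lambda)=\det H(\lambda,\xi)$.

\begin{theorem}\label{thupper}
Let Assumption~\ref{as} hold, and let all delays belong to $\{0,\tau,\ldots,d\tau\}$. Then the orders of the sensitive peaks add up to at most $4dn^2$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lemalg} with $r=1$ and $v=\tau$, and first bound the degree of $R$. Let $M(\zeta)=\max(|\zeta|^d,|\zeta|^{-d})$. The roots $\lambda_l(\zeta)$ are eigenvalues of a matrix with entries $O(M)$, so they are $O(M)$. Hence the coefficient of $\lambda^{\deg f-i}$ in $f$ is $O(M^i)$, and its exponents lie in $[-id,id]$. The same holds for this coefficient in $\partial f$. It follows that $R=O(M^{4n^2})$. Thus $R$ has at most $8dn^2$ nonzero roots, counted with multiplicity.

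Since $P$ is monic, the multiplicity of $\zeta_0$ as a root of $R$ is the sum of the intersection numbers $I_p(P,\partial f)$ over the points $p=(\lambda,\zeta_0)$. Therefore
\begin{equation}\label{bezout}
\sum_pI_p(P,\partial f)\leq8dn^2 .
\end{equation}

Let $\hat\omega$ be a sensitive peak of order $\mu$, and let $p=(j\hat\omega,e^{-j\hat\omega\tau})$. Write $P=\prod f_i^{\kappa_i}$ with distinct irreducible $f_i$. Let $a_i$ be the multiplicity of $j\hat\omega$ as a zero of $\tilde f_i$, and put $a=\sum a_i$. Then $\sum\kappa_ia_i=2\mu$. By Proposition~\ref{propirr} and Lemma~\ref{lemalg} we have $a\geq2$.

Along the smooth curve $\zeta=e^{-\lambda\tau}$, the functions $f_i$ and $\partial f$ vanish at $p$ to orders $a_i$ and $a-1$. Restricting the local ring at $p$ to this curve gives
\[
I_p(f_i,\partial f)\geq\min(a_i,a-1)\geq a_i/2 .
\]
By additivity, $I_p(P,\partial f)\geq\sum\kappa_ia_i/2=\mu$. As $P$ and $f$ have real coefficients, the same holds at the conjugate point. Distinct frequencies give distinct points, so (\ref{bezout}) yields $2\sum\mu\leq8dn^2$.
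\end{proof}

\begin{corollary}\label{corall}
Under the assumptions of Theorem~\ref{thupper}, the orders of all peaks add up to at most $4dn^2$ in each of the following cases:
\begin{enumerate}
\item $P$ has no repeated factor;
\item $\|G_\rho\|_{\Hi}<\xi$ for some values of $\rho$ arbitrarily close to one.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $f=P$, so $a=2\mu\geq2$ at every peak and the above proof applies. In the second case no peak is rigid.
\end{proof}

\subsection{Systems with prescribed peaks}

Fix integers $d,N\geq1$, frequencies $0<\omega_1<\cdots<\omega_p$ and positive integers $\mu_i$ with $\sum\mu_i\leq dN^2$. Put
\[
K=2dN,\qquad \ell=2N+2,\qquad W(\lambda)=\prod_{i=1}^p(\lambda^2+\omega_i^2)^{\mu_i}.
\]
Then $\deg W\leq NK$, and $W(j\omega)$ is real.

Let $\mathcal P$ be the space of real polynomials $F(\lambda,\zeta)$ of degree less than $K$ in $\zeta$. Let $\mathcal P_a$ be the subspace of degree less than $a$ in $\lambda$. For $s=1,2$, let $\mathcal M_s$ be the $\R[\lambda]$-module of all $F\in\mathcal P$ for which $\tilde F/W^s$ is entire.

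\begin{lemma}\label{leminterp}
For all $\tau>0$ outside a discrete set, the following statements hold for $s=1,2$.
\begin{enumerate}
\item For every entire function $\varphi$ that is real on $\R$, there is an $F\in\mathcal P_{sN}$ such that $(\tilde F-\varphi)/W^s$ is entire.
\item The module $\mathcal M_s$ is generated by $\mathcal M_s\cap\mathcal P_{sN+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is a Hermite interpolation problem with $\deg W^s\leq sNK$ conditions. By conjugation symmetry it suffices to solve it with complex coefficients. After the substitution $x=\tau\lambda$, we interpolate at the nodes $\pm j\tau\omega_i$ from the span of the functions $x^ae^{-kx}$, where $a<sN$ and $k<K$.

This span is the solution space of a linear differential equation of order $sNK$ with constant coefficients. Hence the first $sNK$ Taylor coefficients at $0$ are independent functionals on it. The divided differences at the nodes tend to Taylor coefficients as $\tau\to0$, so the problem is solvable for small $\tau>0$. Some maximal minor of the interpolation matrix is therefore a nonzero entire function of $\tau$. We exclude its zeros.

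By the first statement, $\mathcal M_s$ contains elements $\lambda^{sN}\zeta^k-T_k$ with $T_k\in\mathcal P_{sN}$, for all $k<K$. Subtracting $\R[\lambda]$-multiples of these reduces any element of $\mathcal M_s$ to one in $\mathcal P_{sN}$. This proves the second statement.
\end{proof}

For $F\in\mathcal P$, define the phase derivatives
\[
\delta_i(F)=\frac{\partial}{\partial\vartheta}\,2\Re F(j\omega_i,e^{-j\vartheta})\Big|_{\vartheta=\omega_i\tau}
=2\Im\Big(\zeta\frac{\partial F}{\partial\zeta}\Big)(j\omega_i,e^{-j\omega_i\tau}).
\]

\begin{lemma}\label{lemdesign}
For $\tau$ as in Lemma~\ref{leminterp} there is a $Q_0\in\mathcal P_\ell$ such that $\delta_i(Q_0)\neq0$ for all $i$, and
\begin{equation}\label{design}
\omega^{2\ell}+2\Re\tilde Q_0(j\omega)=W(j\omega)^2\,\psi_0(\omega),
\end{equation}
where $\psi_0$ is analytic and positive on $\R$.
\end{lemma}

\begin{proof}
\emph{A nonnegative term.} Let $F_1,\ldots,F_q$ be a basis of $\mathcal M_1\cap\mathcal P_{N+1}$. Since $W\in\mathcal M_1$, we have $W=\sum a_l(\lambda)F_l$ with polynomials $a_l$. The entire functions $\tilde F_l/W$ therefore have no common zero. Expand
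\[
\sum_lF_l(\lambda,\zeta)F_l(-\lambda,\zeta^{-1})=\sum_{|k|<K}s_k(\lambda)\zeta^k,
\]
and put $S=s_0/2+\sum_{k>0}s_k\zeta^k\in\mathcal P_{2N+1}$. For $\lambda=j\omega$ and $|\zeta|=1$ we have $2\Re S=\sum|F_l|^2$. Thus $2\Re\tilde S(j\omega)/W(j\omega)^2$ is analytic and positive on $\R$. Moreover $\delta_i(S)=0$, because all $F_l$ vanish at $(j\omega_i,e^{-j\omega_i\tau})$.

\emph{The phase derivatives.} The module $\mathcal M_2$ contains $\zeta-\chi(\lambda)$, where the real polynomial $\chi$ interpolates $e^{-\lambda\tau}$ at the zeros of $W^2$. The $\zeta$-derivative of this element is $1$. So for each $i$ some generator $F\in\mathcal M_2\cap\mathcal P_{2N+1}$ has $\partial F/\partial\zeta\neq0$ at $(j\omega_i,e^{-j\omega_i\tau})$. Since $\omega_i\neq0$, one of $\delta_i(F)$ and $\delta_i(\lambda F)$ is nonzero. Hence no $\delta_i$ vanishes identically on $\mathcal M_2\cap\mathcal P_\ell$.

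\emph{Conclusion.} The polynomials $Q\in\mathcal P_\ell$ for which $(2\tilde Q+\lambda^{2\ell})/W^2$ is entire form a nonempty affine space, parallel to $\mathcal M_2\cap\mathcal P_\ell$. It contains an element $Q_1$ with $\delta_i(Q_1)\neq0$ for all $i$. As $\ell$ is even, $(j\omega)^{2\ell}=\omega^{2\ell}$. Hence $\omega^{2\ell}+2\Re\tilde Q_1(j\omega)$ equals $W(j\omega)^2$ times an analytic function, which is positive for large $|\omega|$. Take $Q_0=Q_1+tS$ with $t$ sufficiently large.
\end{proof}

It remains to turn (\ref{design}) into a system whose dimension is linear in $N$.

\begin{theorem}\label{thlower}
Let $d,N\geq1$ and $0<\omega_1<\cdots<\omega_p$, and let $\mu_1,\ldots,\mu_p$ be positive integers with $\sum\mu_i\leq dN^2$. For every $\tau>0$ outside a discrete set there is a stable single-input single-output system (\ref{G}), with $n=4N+2$, $D=0$ and state delays $\tau,2\tau,\ldots,d\tau$, such that:
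\begin{enumerate}
\item $\|G\|_{\Hi}=1$, and the norm is attained exactly at $\pm\omega_1,\ldots,\pm\omega_p$;
\item the peak $\omega_i$ has order $\mu_i$ and is sensitive.
\end{enumerate}
\end{theorem}

\begin{proof}
For $Q=\sum_{k<K}q_k(\lambda)\zeta^k\in\mathcal P_\ell$ and real $\epsilon$, put
\[
Q^\epsilon(\lambda,\zeta)=\sum_{k<K}\frac{q_k(\lambda)\zeta^k}{(1+\epsilon\lambda)^{1+\lfloor k/d\rfloor}} .
\]
Let $b$ be the Butterworth polynomial of degree $\ell$, that is, the real Hurwitz polynomial with $|b(j\omega)|^2=1+\omega^{2\ell}$ and $b(0)=1$. For $\epsilon>0$ consider
\begin{equation}\label{Geps}
G(\lambda)=\frac{1-\epsilon^{2\ell}Q^\epsilon(\lambda,e^{-\lambda\tau})}{b(\epsilon\lambda)} .
\end{equation}

\emph{Realization.} Feed the input $u$ into the chain
\[
\epsilon\dot x_0=-x_0+u,\qquad
\epsilon\dot x_i=-x_i+x_{i-1}(t-d\tau),\quad 1\leq i<2N .
\]
In the Laplace domain, the output of (\ref{Geps}) is then
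\[
y=\frac1{b(\epsilon\lambda)}\Big(u-\epsilon^{2\ell}\sum_{i<2N}\sum_{k<d}q_{di+k}(\lambda)\,e^{-\lambda k\tau}x_i\Big).
\]
All numerators have degree less than $\ell$. An observer canonical form with $\ell$ further states, driven by $u$ and the signals $x_i(t-k\tau)$, therefore produces $y$. This is a system of the form (\ref{G}) with $2N+\ell=4N+2$ states. Its characteristic function is a constant multiple of $(1+\epsilon\lambda)^{2N}b(\epsilon\lambda)$, so it is stable.

\emph{Placing the peaks.} We have
\[
1-|G(j\omega)|^2=\frac{\epsilon^{2\ell}\,\Gamma(\omega;\epsilon,Q)}{|b(j\epsilon\omega)|^2},
\qquad
\Gamma=\omega^{2\ell}+2\Re Q^\epsilon-\epsilon^{2\ell}|Q^\epsilon|^2,
\]
with $Q^\epsilon$ evaluated at $(j\omega,e^{-j\omega\tau})$. The function $\Gamma$ is even in $\omega$, and it is smooth in all its arguments, including at $\epsilon=0$. Consider the equations
\begin{equation}\label{jets}
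\frac{\partial^l\Gamma}{\partial\omega^l}(\omega_i;\epsilon,Q)=0,\qquad 0\leq l<2\mu_i,\quad 1\leq i\leq p .
\end{equation}
By (\ref{design}) they hold at $(\epsilon,Q)=(0,Q_0)$. Their derivative with respect to $Q$ at this point maps $F$ to the corresponding derivatives of $2\Re\tilde F(j\omega)$. This map is onto. Indeed, any real values of these derivatives are taken by $\varphi(j\omega)$ for some real even polynomial $\varphi$, and Lemma~\ref{leminterp} with $s=2$ applies to $\varphi/2$. The implicit function theorem gives solutions $Q(\epsilon)$ of (\ref{jets}) with $Q(\epsilon)\to Q_0$ as $\epsilon\to0$.

For these solutions, $|Q^\epsilon|\leq c(1+|\omega|)^{\ell-1}$ on the imaginary axis, with $c$ independent of small $\epsilon$. Hence $\Gamma>0$ outside a fixed compact interval. On this interval, $\Gamma$ converges with all derivatives to (\ref{design}). Together with (\ref{jets}), this shows that $\Gamma/W(j\omega)^2\to\psi_0>0$ uniformly there. For small $\epsilon>0$, the function $1-|G(j\omega)|^2$ is thus $W(j\omega)^2$ times a positive function. This gives the norm, the peaks and, by (\ref{id}), their orders.

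\emph{Sensitivity.} Replace $e^{-j\omega\tau}$ by $e^{-j\vartheta}$ in $\Gamma$. The derivative with respect to $\vartheta$ at $(\omega_i,\omega_i\tau)$ tends to $\delta_i(Q_0)\neq0$ as $\epsilon\to0$. For small $\epsilon$, the function $\rho\mapsto|G_\rho(j\omega_i)|$ therefore has a nonzero derivative at $\rho=1$.
\end{proof}

Adding decoupled stable states changes neither the peaks nor their orders. We conclude:

\begin{corollary}
Let $n\geq6$ and $d\geq1$. Among all systems with $n$ states that satisfy Assumption~\ref{as} and have delays in $\{0,\tau,\ldots,d\tau\}$ for some $\tau$, the largest number of sensitive peaks lies between $d\lfloor(n-2)/4\rfloor^2$ and $4dn^2$. So does the largest order of a sensitive peak.
\end{corollary}

\section{Arbitrary delays}\label{secgen}

Theorem~\ref{thupper} gives nothing for incommensurate delays, and little when $d$ is large. In this section we encode a peak by the integer numbers of full turns of the phases $\omega\tau_i$, and we count these integer vectors.

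\subsection{Two results from the literature}

The first result is due to Ax \cite{Ax}.

\begin{proposition}\label{propax}
Let $y_1,\ldots,y_r$, $r\geq1$, be complex-valued analytic functions on an interval that are linearly independent over $\Q$ modulo constants. Then
\[
\trdeg\C(y_1,\ldots,y_r,e^{y_1},\ldots,e^{y_r})\geq r+1 .
\]
\end{proposition}

For the second result, consider first-order formulas over $\R$ whose atoms are polynomial equations and inequalities. The polynomials have arbitrary real coefficients and degree at most $\Delta$. Their arguments are the variables, and the sines and cosines of variables confined to $[-6,6]$. The \emph{length} of a formula is the total number of its variables, atoms and logical symbols.

The bounded sets defined in this way are restricted sub-Pfaffian, since the restricted sine and cosine are rational in the Pfaffian function $\tan(x/4)$. A \emph{block} is a connected definable submanifold of a connected semialgebraic manifold of the same dimension. A point is a block.

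\begin{proposition}\label{propcount}
Let $\Omega\geq3$, and let $Y\subset[-\Omega,\Omega]^q\times[-\Omega,\Omega]$ be defined by such a formula. Assume that $Y$ has finite fibers over $\R^q$. There are constants $c_1,c_2$, depending only on the length of the formula, with the following properties.
\begin{enumerate}
\item $Y$ is the union of at most $c_1\Delta^{c_2}$ graphs of continuous definable functions $w:X\to\R$, with $X\subset\R^q$.
\item For each of these sets $X$, the points of $X\cap\Z^q$ are covered by at most $c_1(\Delta\log\Omega)^{c_2}$ blocks contained in $X$.
\end{enumerate}
\end{proposition}

The first part is the cell decomposition of Binyamini and Vorobjov \cite{BV}, whose cells have bounded format and degree polynomial in $\Delta$. The second part is the block form of the theorem of Binyamini, Novikov and Zak \cite{BNZ}, applied to these cells. An affine change of variables maps the box into the unit cube and the integer points to rational points of height $O(\Omega)$. The bounds in both papers do not depend on the coefficients of the polynomials.

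\subsection{A polylogarithmic bound}

We rescale time so that $\tau_{\max}=1$; if all delays vanish, every peak is rigid. For $\Omega\geq3$, let $Y$ be the set of all $(k,\omega)\in\R^{m+1}\times[0,\Omega]$ such that
\begin{equation}\label{Y}
\theta:=\omega\vec\tau-2\pi k\in[-\pi,\pi]^{m+1}
\quad\text{and}\quad(\omega,\theta)\text{ is a $\vec\tau$-irregular zero of }g .
\end{equation}

\begin{lemma}\label{lemarc}
Let $(k(t),\omega(t))$ be an analytic arc in $Y$ such that $k(t)$ is semialgebraic. Then $\omega(t)$ is constant.
\end{lemma}

\begin{proof}
Assume that $\omega(t)$ is not constant. Define $\theta(t)$ by (\ref{Y}) and fix $t_0$. Let $E$ be the smallest subspace of $\R^{m+1}$, defined over $\Q$, that contains all differences $\theta(t)-\theta(t_0)$. Choose an integer matrix $U$ whose $r$ columns form a basis of $E$, and write
\[
\theta(t)=\theta(t_0)+U\vartheta(t),\qquad \zeta(t)=e^{-j\vartheta(t)} .
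\]
By the minimality of $E$, the components of $\vartheta$ are linearly independent over $\Q$ modulo constants.

Let $P(\lambda,\zeta)$ be obtained from $h(\lambda,z)$ by the substitution $z_l=e^{-j\theta_l(t_0)}\prod_i\zeta_i^{U_{li}}$. It is monic in $\lambda$, and $P(j\omega(t),\zeta(t))=0$. Hence the function $\omega$ is algebraic over $\C(\zeta)$. Since $\omega$ is not constant, $r\geq1$.

We have $\trdeg\C(k)\leq1$, and the components of $\vartheta$ belong to $\C(k,\omega)$. Proposition~\ref{propax} therefore gives
\[
r+1\leq\trdeg\C(k,\omega,\zeta)=\trdeg\C(k,\zeta)\leq1+\trdeg\C(\zeta)\leq r+1 .
\]
Equality holds throughout. Thus $\zeta_1,\ldots,\zeta_r$ are algebraically independent, and $\C(k,\zeta)$ is not algebraic over $\C(\zeta)$.

We claim that $\vec\tau\in E$. If not, choose a vector $a\perp E$ with $a^T\vec\tau\neq0$. Then $(a^T\vec\tau)\,\omega-2\pi a^Tk$ is constant, so $\omega$ is a nonconstant element of $\C(k)$. The components of $k$ are then algebraic over $\C(\omega)$, and hence over $\C(\zeta)$. This contradicts the previous paragraph.

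Write $\vec\tau=Uv$. Since $P(j\omega,e^{-j\vartheta})=(-1)^ng(\omega,\theta(t_0)+U\vartheta)$, every point $(\omega(t),\vartheta(t))$ is a $v$-irregular zero of this real function. By Lemma~\ref{lemalg}, a nonzero Laurent polynomial $R$ satisfies $R(\zeta(t))=0$ for all $t$. This contradicts the algebraic independence of the $\zeta_i$.
\end{proof}

\begin{theorem}\label{thgeneral}
For every $m$ there are constants $c_1,c_2$ with the following property. For every system (\ref{G}) that satisfies Assumption~\ref{as}, with arbitrary real delays $\tau_0,\ldots,\tau_m\geq0$, and for every $\Omega\geq3$, the orders of the sensitive peaks with $\tau_{\max}\hat\omega\leq\Omega$ add up to at most
\[
c_1\,(n\log\Omega)^{c_2}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{propirr} and the periodicity of $g$ in $\theta$, every such peak gives a point $(k,\hat\omega)\in Y$ with $k\in\Z^{m+1}$.

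We check that Proposition~\ref{propcount} applies. All coordinates on $Y$ are bounded by $\Omega$. Definition~\ref{defreg} and (\ref{Y}) describe $Y$ by a formula whose length depends only on $m$. The phases $\theta_i+(t+\phi)\tau_i$ in this formula lie in $[-6,6]$, and Lemma~\ref{lemid} allows $\Delta=2n$. For fixed $k$, the function $\omega\mapsto g(\omega,\omega\vec\tau-2\pi k)$ is analytic and grows like $\omega^{2n}$. It has finitely many zeros, so the fibers of $Y$ are finite.

Let $w:X\to\R$ be one of the resulting functions. It is constant along every continuous semialgebraic path $k(t)$ in $X$. Indeed, $k(t)$ and $w(k(t))$ are continuous and globally subanalytic, hence analytic outside a finite set, and Lemma~\ref{lemarc} applies to each piece.

A block $\mathcal B\subset X$ is open in a semialgebraic manifold. Nearby points of $\mathcal B$ can thus be joined within $\mathcal B$ by a semialgebraic path. So $w$ is locally constant on $\mathcal B$, and by connectedness it is constant. Each block therefore accounts for at most one peak frequency, and the number of peaks obeys a bound of the stated form.

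Finally, $\det H(\lambda,\xi)$ is a nonzero sum of at most $(4n+1)^{m+1}$ exponentials, with polynomial coefficients of degree at most $2n$. It solves a linear differential equation with constant coefficients of order at most $(2n+1)(4n+1)^{m+1}$, and this number bounds the multiplicity of its zeros. Enlarging $c_1$ and $c_2$ completes the proof.
\end{proof}

Every peak is the modulus of an eigenvalue of $L(e^{-j\theta})$ for some $\theta$. All sensitive peaks are therefore covered by the choice
\[
\Omega=\max\Big\{3,\ \tau_{\max}\max_\theta\|L(e^{-j\theta})\|\Big\}.
\]
If the norm can be lowered by an arbitrarily small scaling of the delays, no peak is rigid and the bound applies to all peaks.

\section{Example}\label{secex}

We show that rigid peaks must be excluded from Theorems~\ref{thupper} and~\ref{thgeneral}. Consider the system
\begin{align*}
\dot x_1&=x_2,\\
\dot x_2&=-x_1-2x_2-\tfrac12x_1(t-\tau)+u,\\
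\dot x_3&=-2x_3+\tfrac12x_1+\tfrac14x_2+2x_1(t-\tau)+\tfrac12x_1(t-2\tau)-\tfrac14x_2(t-2\tau),
\end{align*}
with output $y=x_3$. With $\zeta=e^{-\lambda\tau}$, its transfer function is
\[
G(\lambda)=\frac{(2+\lambda)+8\zeta+(2-\lambda)\zeta^2}{4(\lambda+2)\big((\lambda+1)^2+\zeta/2\big)} .
\]
The system is stable for all $\tau$, because $|\lambda+1|^2\geq1>|\zeta|/2$ when $\Re\lambda\geq0$.

For $\lambda=j\omega$ put
\[
\beta=(2-\lambda)\big((\lambda+1)^2+\zeta/2\big)=2+j(\omega^3+3\omega)+\tfrac12(2-j\omega)\zeta .
\]
The numerator of $G$ equals $4\zeta\,\Re\beta$, and the denominator has modulus $4|\beta|$. Hence $|G(j\omega)|=|\Re\beta|/|\beta|$. The norm is $1$ for every $\tau$, and the peaks are the positive zeros of
\[
\Im\beta=\omega^3+3\omega-\sin\omega\tau-\tfrac12\omega\cos\omega\tau .
\]
For $0<\omega\leq0.3$ we have $\omega^3+3\omega<1$. So $\Im\beta$ alternates in sign at the points $\omega=(l+\frac12)\pi/\tau$ of this interval, and there are more than $\tau/11-2$ peaks.

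The linear growth allowed by the P\'olya--Szeg\H{o} theorem is thus attained with fixed matrices, $n=3$ and $d=2$. By Theorem~\ref{thupper}, all but at most $72$ of these peaks are rigid.

\section{Discussion and concluding remarks}\label{seccon}

Apart from rigid peaks, the imaginary spectrum of $\mathcal L_\xi$ at the critical level is small. Its size is bounded independently of $\tau$ for delays among $0,\tau,\ldots,d\tau$, and it is polylogarithmic in the delay-frequency product for any fixed number of delays. We close with three remarks.

\begin{itemize}
\item Theorem~\ref{thlower} shows how far a delay system can be from the nondegenerate situation for which the corrector of \cite{MG} is derived. With one delay and $4N+2$ states, the function $\det H(\cdot,\xi)$ can have an imaginary zero of multiplicity $2N^2$. Any matrix that reproduces this imaginary spectrum exactly, with multiplicities, has dimension at least $4N^2$.

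\item For commensurate delays we have determined the order of growth in $n$ and $d$, but not the constant. We have not treated the case $\|G\|_{\Hi}=\sigma_1(D)$, in which $\mathcal L_\xi$ is not defined at the critical level.

\item We do not know whether the logarithm in Theorem~\ref{thgeneral} can be removed. Lemma~\ref{lemalg} exhibits a sensitive peak as a common zero of two exponential polynomials that come from coprime polynomials. The question is therefore akin to Shapiro's conjecture on common zeros of exponential sums, which is known to follow from Schanuel's conjecture \cite{DMT}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AN} P.~Apkarian and D.~Noll, \emph{Nonsmooth $H_\infty$ synthesis}, IEEE Trans. Automat. Control, 51 (2006), pp.~71--86.

\bibitem{Ax} J.~Ax, \emph{On Schanuel's conjectures}, Ann. of Math., 93 (1971), pp.~252--268.

\bibitem{BJS} M.~L. Barbagallo, G.~Jeronimo, and J.~Sabia, \emph{Zero counting for a class of univariate Pfaffian functions}, J. Algebra, 452 (2016); arXiv:1506.07406.

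\bibitem{BNZ} G.~Binyamini, D.~Novikov, and B.~Zak, \emph{Wilkie's conjecture for Pfaffian structures}, Ann. of Math., 199 (2024), pp.~795--821.

\bibitem{BV} G.~Binyamini and N.~Vorobjov, \emph{Effective cylindrical cell decompositions for restricted sub-Pfaffian sets}, Int. Math. Res. Not., 2022, pp.~3493--3510.

\bibitem{BN} I.~Boussaada and S.-I. Niculescu, \emph{Tracking the algebraic multiplicity of crossing imaginary roots for generic quasipolynomials: a Vandermonde-based approach}, IEEE Trans. Automat. Control, 61 (2016), pp.~1601--1606.

\bibitem{BB} S.~Boyd and V.~Balakrishnan, \emph{A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm}, Systems Control Lett., 15 (1990), pp.~1--7.

\bibitem{BBK} S.~Boyd, V.~Balakrishnan, and P.~Kabamba, \emph{A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems}, Math. Control Signals Systems, 2 (1989), pp.~207--219.

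\bibitem{CGN} J.~Chen, G.~Gu, and C.~N. Nett, \emph{A new method for computing delay margins for stability of linear delay systems}, Systems Control Lett., 26 (1995), pp.~107--117.

\bibitem{DMT} P.~D'Aquino, A.~Macintyre, and G.~Terzo, \emph{From Schanuel's conjecture to Shapiro's conjecture}, Comment. Math. Helv., 89 (2014), pp.~597--616.

\bibitem{Mahler} K.~Mahler, \emph{Perfect systems}, Compositio Math., 19 (1968), pp.~95--166.

\bibitem{MG} W.~Michiels and S.~Gumussoy, \emph{Characterization and computation of $\Hi$ norms for time-delay systems}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~2093--2115; arXiv:2003.08179.

\bibitem{PZ} J.~Pila and U.~Zannier, \emph{Rational points in periodic analytic sets and the Manin--Mumford conjecture}, Rend. Lincei Mat. Appl., 19 (2008), pp.~149--162.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis I}, Springer, Berlin, 1972.

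\end{thebibliography}

\end{document}
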